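# How Many Neurons Does a Convex Neural Network Insert?

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm ConvexNN trains a neural network by inserting one hidden unit at a time, and its difficulty is attributed to the classification problem behind each insertion. We count the insertions when all these problems are linearly separable, and hence easy. The count can be exponential. With the ordinary quadratic loss on $n$ examples it can reach $2^{\sqrt{n-1}-2}$, and if one example is down-weighted the algorithm can insert a quarter of all hidden units. Conversely, it always stops at the exact optimum after $2n^2\|y\|_\infty/\lambda+\mathrm{poly}(n)$ insertions, where $y$ is the target vector and $\lambda$ the penalty. If the penalty is reached by successive halvings, $\mathrm{poly}(n)$ insertions suffice. The original algorithm for the Lasso turns out to be the same procedure, so it is not polynomial even on orthonormal designs.

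## 1 Introduction

This paper concerns a quantity that Bengio et al. (2005) leave unexamined: the number of hidden units that their Algorithm ConvexNN inserts before it stops. They show that a small optimal network exists, and that a stopping test can recognize the optimum without an enumeration of all units. The obstacle they identify is the choice of each unit, a weighted linear classification problem that is NP-hard in general and tractable in low dimension.

That sub-problem is also tractable in high dimension. If the $n$ inputs are affinely independent, every labeling is linearly separable, and the optimal network is itself easy to compute (compare Ergen et al., 2023). There are, however, $2^n$ units to choose from. **Does ConvexNN stop after polynomially many insertions when every insertion is easy?**

We show that the algorithm is **pseudo-polynomial but not polynomial**. Section 3 makes it count in binary, on inputs that are just the vertices of a simplex. Section 4 bounds the number of insertions by a polynomial in $n$ and $\|y\|_\infty/\lambda$, for arbitrary real targets and without non-degeneracy assumptions. It then removes the second parameter by warm starts.

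**Column Generation, Cutting Planes, and the Lasso**

ConvexNN is a fully corrective conditional gradient method. Such methods have error $O(1/k)$ after $k$ steps (Bach, 2017), and converge linearly on polytopes (Lacoste-Julien and Jaggi, 2015). We use both arguments, but a rate alone does not say when the exact optimum is reached.

In the dual, ConvexNN is the cutting-plane algorithm with which Tibshirani (1996, Section 6) first computed the Lasso. For $n$ predictors he noted the bound of $2^n$ iterations, and reported averages between $0.5n$ and $0.75n$. We know of no better bound on exact termination, and of no super-linear lower bound, for either algorithm in this setting.

Exponential examples are known for related methods: the simplex method (Klee and Minty, 1972), Kelley's method (Nemirovski's example, in Nesterov, 2004), the Lasso homotopy (Mairal and Yu, 2012) and Wolfe's method (De Loera, Haddock and Rademacher, 2020). Warmuth, Glocer and Rätsch (2007) give a linear lower bound for LPBoost. Those constructions design the polytope, function or dictionary. Here the dictionary is the whole cube, no unit is ever discarded, and for the ordinary quadratic loss we choose only the targets and the penalty.

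## 2 Core Ideas

We identify a sign unit with its vector of outputs $h\in\{-1,1\}^n$ on the training inputs, $n\ge2$. The constant unit is $\mathbf 1$. The indicator of a set $F$ of examples is $\mathbf 1_F$, and $r(F)=\sum_{t\in F}r_t$.

**Definition 2.1.** *Let $f(\hat y)$ be the total loss, a convex function of the vector of predictions, and let $\lambda>0$. For a set $S$ of units, put*
$$C(S)=\min_{w\ge0}\ f(\hat y)+\lambda\|w\|_1,\qquad \hat y=\sum_{h\in S}w_hh .$$
*The* residual *is $r=-\nabla f(\hat y)$ at the minimum.*

Weights $w\ge0$ are optimal if and only if
$$h\cdot r\le\lambda\ \text{ for all }h\in S,\qquad h\cdot r=\lambda\ \text{ whenever }w_h>0. \tag{1}$$
If $f$ is not differentiable, $-r$ is a subgradient satisfying (1), that is, a dual solution. The *quadratic loss* is $f(\hat y)=\frac12\|\hat y-y\|^2$, for which $r=y-\hat y$.

---

**Algorithm ConvexNN** (sign units, exact steps)

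**(1)** Set $S=\{\mathbf 1,-\mathbf 1\}$.

**(2)** Optimize the output weights on $S$, and compute $r$.

**(3)** Find a linear classifier $h$ maximizing $h\cdot r$.

**(4)** If $h\cdot r\le\lambda$, **stop**. Otherwise add $h$ and $-h$ to $S$, and go to step (2).

---

Bengio et al. write the stopping test with a strict inequality. We allow equality, since by (1) a strict test is never met once a weight is non-zero. An insertion is **perfect** if $h\cdot r=\|r\|_1$, that is, if its weighted classification error is zero. On affinely independent inputs all insertions are perfect.

Tibshirani's algorithm minimizes $\frac12\|X\beta-z\|^2$ subject to $\|\beta\|_1\le\lambda$, where $X$ has $n$ independent columns. It starts from the least squares solution. While $\|\beta\|_1>\lambda$, it adds the constraint $h\cdot\beta\le\lambda$ with $h=\operatorname{sign}(\beta)\in\{-1,1\}^n$, and solves again. Its Kuhn–Tucker conditions are exactly (1), with
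$$r=\beta,\qquad y=X^\top z,\qquad f(\hat y)=\tfrac12(\hat y-y)^\top(X^\top X)^{-1}(\hat y-y). \tag{2}$$
It therefore makes perfect insertions, starting from $S=\emptyset$ and omitting $-h$.

Call a linear or quadratic form *short* if its coefficients are rational, with a common denominator and numerators bounded by $n^{O(n)}$. The constant in the exponent is absolute.

**Lemma 2.2.** *Consider the quadratic loss. For a matrix $U$ whose columns are linearly independent units (possibly none), put*
$$w_U=(U^\top U)^{-1}(U^\top y-\lambda\mathbf 1),\qquad r_U=y-Uw_U .$$
*Their entries are short linear forms in $(y,\lambda)$. If the columns lie in $S$, then $w_U$ is optimal for $S$ exactly when $w_U\ge0$ and $h\cdot r_U\le\lambda$ for all $h\in S$. Some such $w_U$ is optimal. In particular, $C(S)$ is the value of a short quadratic form at $(y,\lambda)$.*

*Proof.* The first claim is Cramer's rule, and the second is (1). If an optimal $w$ has linearly dependent support, move it along a dependence. The predictions do not change, and by optimality neither does $\|w\|_1$, so we can continue until a weight vanishes. Once the support is independent, the equalities in (1) give $w=w_U$. $\square$

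## 3 Exponential Number of Insertions

An example with $r_t=0$ has no weight in step (3), so we must say how it gets classified. Call a solver for that step **plain** if it is exact, and puts zero weight on every input coordinate that vanishes on all examples with $r_t\ne0$. On separable problems, the hard-margin SVM and the Perceptron started from zero are plain when trained on the examples of non-zero weight.

In this section one example, denoted $o$, has input $0$. The other inputs are standard basis vectors, distinct unless stated otherwise.

**Theorem 3.1.** *Let $m\ge2$. In each of the following settings there are targets and a penalty for which ConvexNN, with any plain solver, makes at least $2^m$ insertions, all of them perfect.*

*(a) The $\epsilon$-tube loss $\sum_t\max(0,|\hat y_t-y_t|-\epsilon)$, with $n=2m+2$ examples, of which $m+1$ are identical.*

*(b) The quadratic loss with the term of $o$ divided by a suitable constant, and $n=m+3$.*

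*(c) The quadratic loss, with $n=(m+2)^2+1$ and rational targets of $O(n^{3/2}\log n)$ bits.*

In (b) there are $2^{n-1}$ units up to sign, so at least a quarter of them are inserted.

Write $h_F=\mathbf 1-2\,\mathbf 1_F$. Suppose the units inserted so far are the $h_F$ for $F$ in a family $\mathcal F$. Let $-r$ be a (sub)gradient of $f$ at $\hat y$, and suppose that
$$\begin{gathered}\mathbf 1\cdot r=\lambda,\qquad 0\le r(F)\le\lambda,\quad \mu_F\ge0,\quad \mu_F\,r(F)=0\quad(F\in\mathcal F),\\ \hat y=\omega\mathbf 1-\sum_F\mu_F\mathbf 1_F,\qquad \omega>\tfrac12\sum_F\mu_F .\end{gathered} \tag{3}$$
Then (1) holds, with weight $\mu_F/2$ on $h_F$ and weight $\omega-\frac12\sum\mu_F$ on $\mathbf 1$.

All our residuals will have $r_o<0$. Thus $\|r\|_1>\lambda$, and the algorithm continues. A plain solver gives the label of $o$ to every input that carries no weight. When the inputs are distinct, **the next unit is therefore $h_F$ with $F=\{t:r_t\le0\}$.**

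**A Binary Counter**

For $0\le k<2^m$, let $Z(k)\subseteq\{1,\dots,m\}$ be the positions of the zero digits of $k$, position 1 being the least significant. We use two facts.

- **(Z1)** If $k'<k$, then $Z(k')\not\subseteq Z(k)$. Look at the highest digit where they differ.
- **(Z2)** If $i\notin Z(k)$, the set $Z_i(k)=\{i\}\cup\{j\in Z(k):j>i\}$ equals $Z(k')$ for some $k'<k$. Set digit $i$ to zero and all lower digits to one.

These are the sets that appear in the cover inequalities of superincreasing knapsacks (Laurent and Sassano, 1992). The task is to make the algorithm generate them one at a time.

*Proof of (a).* The examples are $o$, the positions $1,\dots,m$, and $m+1$ copies of an example $b$. After rescaling the targets we may assume $\epsilon=2^m$. Take
$$\lambda=m,\qquad y_o=0,\qquad y_i=5\epsilon-2^i,\qquad y_b=5\epsilon .$$
Suppose $\mathcal F$ consists of the sets $\{o\}\cup Z(k')$ with $k'<k$. By (Z2), the vector
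$$\hat y=4\epsilon\,\mathbf 1-\sum_{i\notin Z(k)}2^i\,\mathbf 1_{\{o\}\cup Z_i(k)}$$
has the form required in (3). The error $y-\hat y$ is below $-\epsilon$ at $o$. It equals $\epsilon$ at $b$ and at the positions outside $Z(k)$. It lies in $[0,\epsilon-2]$ on $Z(k)$.

Put $r_o=-1$, $r_i=0$ on $Z(k)$, and $r_i=1$ at the other positions. Spread a total of $1+|Z(k)|$ evenly over the copies of $b$. Then $-r$ is a subgradient, and (3) holds by (Z1).

Every dual solution satisfies (1) with these same output weights. This forces the values of $r$ at $o$ and on $Z(k)$, then at the other positions, and then its total on the copies of $b$, where it is non-negative. The next set is thus $\{o\}\cup Z(k)$, and induction on $k$ completes the proof. $\square$

**The Quadratic Loss**

The tube supplied two things: examples whose residual stays at zero, and an outlier whose residual stays at $-1$. With the quadratic loss, the algorithm must first insert units that produce these effects. The following lemma lets us dictate its first choices.

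**Lemma 3.2.** *Let $F_0,\dots,F_j$ be subsets of a finite set, each of size $\ell+1\ge2$, that share one element and are otherwise disjoint. Let $\rho$ elements be left uncovered, and assume $\rho>0$ or $j\ge2$. Let $\xi$ be the projection of $\mathbf 1_{F_0}$ onto the orthogonal complement of $\mathbf 1,\mathbf 1_{F_1},\dots,\mathbf 1_{F_j}$. Then $\xi$ is positive on $F_0$ and negative elsewhere.*

*Proof.* The case $j=0$ is immediate. Otherwise, by symmetry,
$$\xi=\mathbf 1_{F_0}-\alpha\mathbf 1-(\gamma-\alpha)\sum_{i\ge1}\mathbf 1_{F_i}.$$
Away from the shared element, $\xi$ equals $1-\alpha$ on $F_0$, $-\gamma$ on the other sets, and $-\alpha$ on the uncovered elements. At the shared element it equals $1+(j-1)\alpha-j\gamma$, and this must be $\ell\gamma$ because $\xi\perp\mathbf 1_{F_1}$. Orthogonality to $\mathbf 1$ gives $\ell(1-\alpha)=(j-1)\ell\gamma+\rho\alpha$. Solving,
$$\alpha=\frac{\ell(\ell+1)}{(\ell+\rho)(\ell+j)+(j-1)^2\ell}\in(0,1),\qquad \gamma=\frac{1+(j-1)\alpha}{\ell+j}>0.\qquad\square$$

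We next run the counter as if $r_o$ were held at $-c$. Let $I=\{a,b,1,\dots,m\}$, and put
$$\lambda=m+1,\qquad \eta=(m-3)\mathbf 1_{\{a\}}-\sum_{i=1}^mM^i\,\mathbf 1_{\{a,i\}}\in\mathbb R^I .$$
In estimates involving $M$, the constants depend only on $m$. Consider the list
$$\{a,m\},\ \dots,\ \{a,1\},\ \{a\},\ Z(0),\ Z(1),\ \dots,\ Z(2^m-1). \tag{4}$$

**Lemma 3.3.** *Let $M$ be large enough, let $G'$ be a set in (4), and let $G$ range over the sets preceding it. For $0<c\le1$ there are $u\in\mathbb R^I$, $\nu\in\mathbb R$ and $\mu_G\ge0$, all affine in $c$ and of size $O(M^m)$, such that $\{i:u_i\le0\}=G'$ and*
$$u(I)=\lambda+c,\quad c\le u(G)\le\lambda+c,\quad \mu_G\,(u(G)-c)=0,\quad u-\eta=\nu\mathbf 1+\sum_G\mu_G\mathbf 1_G. \tag{5}$$

*Proof.* The last equation at $b$ says that $\nu=u_b$. There are three cases.

*Case $G'=\{a,k\}$.* Let $u$ be the projection of $\eta$ onto the affine space defined by $u(I)=\lambda+c$ and $u(\{a,i\})=c$ for $i>k$. Then (5) holds with $\mu_{\{a,i\}}=M^i+O(M^k)>0$. Moreover $u=-M^k\xi+O(M^{k-1})$, with $\xi$ as in Lemma 3.2 for $F_0=\{a,k\}$. That lemma applies because $b$ is uncovered, and it gives the required signs.

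*Case $G'=\{a\}$.* Put $\theta=1+c/(m^2-m+2)$ and
$$u_i=\theta,\qquad u_a=c-\theta<0,\qquad u_b=\lambda-(m-1)\theta>0,\qquad \mu_{\{a,i\}}=M^i+\theta-u_b>0 .$$
Everything in (5) is immediate except the last equation at $a$. It reads $c+3-m+(m-1)u_b=(m+1)\theta$, which holds by the choice of $\theta$.

*Case $G'=Z(k)$.* Put $u=0$ on $Z(k)$, and $u=c$ at the other positions and at $a$. Put $u_b=\lambda-c(m-|Z(k)|)\ge1$. The inequalities in (5) follow from $u\ge0$ and (Z1). Using (Z2), set
$$\mu_{Z_i(k)}=M^i+c-u_b\quad(i\notin Z(k)),\qquad \mu_{\{a,j\}}=M^j-u_b-\sum_{i<j,\ i\notin Z(k)}\mu_{Z_i(k)}\quad(j\in Z(k)),$$
$$\mu_{\{a\}}=c+3-m+\sum_{i=1}^mM^i-u_b-\sum_{j\in Z(k)}\mu_{\{a,j\}},$$
and let the remaining multipliers vanish. Each of these sets has $u(G)=c$, and the last equation of (5) holds coordinate by coordinate. The multipliers in the first line are positive for large $M$. Finally, $\mu_{\{a\}}$ equals $c+m^2-m+2$ if $k=0$, and is at least $M-2m$ otherwise. $\square$

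It remains to hold $r_o$ in place.

*Proof of (b).* The examples are $\{o\}\cup I$. Divide the loss of $o$ by $D$, so that $\hat y_o=y_o-Dr_o$. Take $y=B\mathbf 1+\eta$ on $I$ and $y_o=B-D/2$. Here $M$, $D$ and $B$ are chosen large, in that order.

Suppose $\mathcal F$ consists of the sets $\{o\}\cup G$ with $G$ preceding $G'$ in (4). Put $r=u$ on $I$, $r_o=-c$, and $\omega=B-\nu$. By (5), all of (3) holds except possibly the equation for $\hat y_o$, which reads
$$D\left(c-\tfrac12\right)=-\nu-\sum_G\mu_G .$$
The right side is continuous in $c$ and is $O(M^m)$. For large $D$ there is therefore a solution $c\in[\frac14,\frac34]$. The residual is unique by strict convexity of $f$, so the next set is $\{o\}\cup G'$. By induction the algorithm goes through the whole list. $\square$

*Proof of (c).* Let $K=m+2=|I|=\lambda+1$. The examples are $o$ and the cells $(j,i)$ of a table, with $1\le j\le K$ and $i\in I$. Let $F_j$ consist of $o$ and row $j$. For $G\subseteq I$, let $\tilde G$ consist of $o$ and the columns in $G$. With $B=M^{m+K+1}$, take
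$$y=B\mathbf 1-\sum_{j=1}^KM^{m+j}\,\mathbf 1_{F_j}+\tilde\eta,\qquad \tilde\eta_{(j,i)}=\eta_i/K,\quad\tilde\eta_o=0 .$$

The algorithm first inserts $F_K,\dots,F_1$. Indeed, suppose it has inserted the $F_{j'}$ with $j'>j$. Let $r$ be the projection of $y$ onto the affine space defined by $\mathbf 1\cdot r=\lambda$ and $r(F_{j'})=0$ for $j'>j$. Then (3) holds with $\omega=B+O(M^{m+j})$ and $\mu_{F_{j'}}=M^{m+j'}+O(M^{m+j})$. Also $r=-M^{m+j}\xi+O(M^{m+j-1})$, with $\xi$ as in Lemma 3.2 for $F_0=F_j$. That lemma applies because either a row is uncovered or $K-1\ge2$ rows have been inserted. So the next set is $F_j$.

Now suppose that all the rows have been inserted, followed by the sets $\tilde G$ with $G$ preceding $G'$ in (4). Apply Lemma 3.3 with $c=1$, and put $r_o=-1$ and $r_{(j,i)}=u_i/K$. Then
$$\mathbf 1\cdot r=\lambda,\qquad r(F_j)=0,\qquad r(\tilde G)=u(G)-1\in[0,\lambda].$$
Take
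$$\mu_{\tilde G}=\mu_G/K,\qquad \mu_{F_j}=M^{m+j}+\zeta,\qquad \omega=B-\nu/K+\zeta .$$
The equation for $\hat y=y-r$ in (3) holds in every cell, whatever $\zeta$ is. It holds at $o$ when
$$(K-1)\zeta=-1-\Big(\nu+\sum_G\mu_G\Big)\Big/K .$$
This gives $\zeta=O(M^m)$, so the sign conditions in (3) hold for large $M$. The next set is $\tilde G'$, and the algorithm goes through the whole list.

It remains to bound $M$. By Lemma 2.2, for every $S$ the signs of the residual and the outcome of the stopping test are determined by the signs of short linear forms in $(y,\lambda)$. After clearing denominators, these are polynomials in $M$ with integer coefficients bounded by $n^{O(n)}$. Their signs are constant beyond some $M=n^{O(n)}$, so an integer of that size will do. Since $y$ has degree $2m+3$ in $M$, the bit bound follows. $\square$

**Corollary 3.4.** *With either convention $\operatorname{sign}(0)=1$ or $\operatorname{sign}(0)=-1$, Tibshirani's algorithm can take $2^{n-3}$ iterations on an orthogonal design with $n\ge5$ predictors. For $n=(m+2)^2+1$, it can take $2^{\sqrt{n-1}-2}$ iterations with $X$ the identity.*

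*Proof.* Use (2), with $X=\operatorname{diag}(\sqrt D,1,\dots,1)$ in case (b) and the identity in case (c). The least squares solution is positive, so the first constraint is $\mathbf 1$. Our solutions of (1) put weight only on $\mathbf 1$ and the $h_F$, so they remain optimal without the opposite units. With $\operatorname{sign}(0)=-1$ the same $h_F$ are inserted. For the other convention, negate the response. $\square$

## 4 Polynomial Number of Insertions

We now let $f$ be any $\sigma$-strongly convex function with $L$-Lipschitz gradient, not necessarily a sum over examples. Let $y$ be its minimizer, and put
$$\kappa=L/\sigma,\qquad R=L\|y\|_\infty/\lambda .$$
For the quadratic loss, $\sigma=L=1$.

**Theorem 4.1.** *On any inputs, from any initial set $S$, and however ties are broken, the number of perfect insertions is at most*
$$2n^2R+O(\kappa\,n^6\log n\,\log2\kappa).$$
*This remains true if other units are added between them. In particular, it bounds the total number of steps of ConvexNN on affinely independent inputs, and of Tibshirani's algorithm on any design of full column rank.*

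The convex hull of all sign vectors is the cube, so
$$C^*:=C(\{-1,1\}^n)=\min_{\hat y}\Phi(\hat y),\qquad \Phi=f+\lambda\|\cdot\|_\infty .$$
Let $\hat y^*$ be the minimizer and $r^*$ its residual. The *gap* $\Delta(S)=C(S)-C^*\ge0$ never increases when units are added. The *violation* is $\delta=\|r\|_1-\lambda$.

**Lemma 4.2.** *Suppose $\delta>0$. Then:*

*(i) a perfect insertion lowers $\Delta$ by at least $\delta^2/(2Ln)$;*

*(ii) $\Delta\le\delta\|y\|_\infty$;*

*(iii) if $\delta\le2\lambda/n$, then $\Delta\le n^2\delta^2/(2\sigma)$.*

*Proof.* (i) Giving weight $s\ge0$ to the new unit changes the cost by at most $-s\delta+Lns^2/2$. Take $s=\delta/(Ln)$.

(ii) By (1), $r\cdot\hat y=\lambda\|w\|_1$. Convexity of $f$ then gives
$$\Delta\le r\cdot\hat y^*-\lambda\|\hat y^*\|_\infty\le\delta\|\hat y^*\|_\infty .$$
Also $\|\hat y^*\|_\infty\le\|y\|_\infty$, because $\Phi(\hat y^*)\le\Phi(y)$ and $f(y)\le f(\hat y^*)$.

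(iii) Let $T=\{t:|r_t|>\delta/2\}$. It is non-empty, since $\|r\|_\infty>\lambda/n$. Every unit with $w_h>0$ satisfies
$$\delta=\|r\|_1-h\cdot r=2\sum_{t:\,h_tr_t<0}|r_t|,$$
so it agrees with the sign of $r$ on all of $T$. Hence $\hat y_t=\|w\|_1\operatorname{sign}(r_t)$ on $T$. It follows that $\|\hat y\|_\infty=\|w\|_1$ and $C(S)=\Phi(\hat y)$.

Let $r_T$ equal $r$ on $T$ and zero elsewhere. Then $r'=\lambda r_T/\|r_T\|_1$ is a subgradient of $\lambda\|\cdot\|_\infty$ at $\hat y$, so $r'-r$ is a subgradient of $\Phi$ there. With $e=\|r-r_T\|_1\le(n-1)\delta/2$, we have
$$\|r'-r\|\le\|r'-r\|_1=e+|\delta-e|\le n\delta .$$
Strong convexity gives $\Phi(\hat y)-C^*\le\|r'-r\|^2/(2\sigma)$. $\square$

Geometric decrease alone would not give termination, since a gap can be arbitrarily small. We also need the fact that **the gap visits only polynomially many orders of magnitude**. The tool is a lemma of Goemans, published by Radzik (1992) for $\{-1,0,1\}$ coefficients. We adapt its proof to short forms.

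**Lemma 4.3.** *Let $z\in\mathbb R^N$ with $N\le(n+1)^2$, and let $\theta>0$. The positive values of short linear forms at $z$ meet at most $O(Nn\log n)$ of the intervals $(2^j\theta,2^{j+1}\theta]$, $j\in\mathbb Z$.*

*Proof.* Taking every second interval that is met, we obtain short forms $g_1,\dots,g_k$ with $0<g_{i+1}(z)\le g_i(z)/2$. The polyhedron
$$\{x:\ g_i(x)\ge2g_{i+1}(x)\ \ (i<k),\quad g_k(x)\ge1\}$$
contains a multiple of $z$. Each of its inequalities can be written with integers bounded by $n^{O(n)}$. A minimal face is the solution set of at most $N$ independent equations among them. By Cramer's rule it contains a point $x$ with entries bounded by $N!\,n^{O(nN)}$. Thus $2^{k-1}\le g_1(x)\le n^{O(nN)}$. $\square$

*Proof of Theorem 4.1.* Call a perfect insertion *large* if $\delta>2\lambda/n$, and *small* otherwise. If $y=0$, parts (i) and (ii) of Lemma 4.2 exclude both kinds, so assume $y\ne0$.

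By (i) and (ii), each perfect insertion raises $1/\Delta$ by at least $1/(2Ln\|y\|_\infty^2)$. After $k=\lceil n^2R\rceil$ of them, $\Delta\le2Ln\|y\|_\infty^2/k$. Each large insertion lowers $\Delta$ by at least $2\lambda^2/(Ln^3)$, so at most $n^4R^2/k\le n^2R$ large ones can follow. There are thus at most $2n^2R+1$ large insertions.

By (i) and (iii), each small insertion multiplies $\Delta$ by at most $1-1/(\kappa n^3)$. To count them, use $r^*\cdot\hat y^*=\lambda\|\hat y^*\|_\infty$ to write, for any weights $w\ge0$,
$$f(\hat y)+\lambda\|w\|_1-C^*=\big[f(\hat y)-f(\hat y^*)+r^*\cdot(\hat y-\hat y^*)\big]+\big[\lambda\|w\|_1-r^*\cdot\hat y\big].$$
The second bracket is non-negative, because $\|r^*\|_1\le\lambda$. The first lies between $\frac\sigma2\|\hat y-\hat y^*\|^2$ and $\kappa$ times that quantity. Replace it by the former, and call the resulting minimum over weights on $S$ $\Delta_0(S)$. Then
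$$\Delta_0(S)\le\Delta(S)\le\kappa\,\Delta_0(S).$$

Expanding the square shows that $\Delta_0/\sigma$ is the gap for the quadratic loss with targets $y'=\hat y^*+r^*/\sigma$ and penalty $\lambda/\sigma$. By Lemma 2.2, it is the value of a short linear form at the vector of degree-two monomials in $(y',\lambda/\sigma)$. This vector does not depend on $S$.

By Lemma 4.3, all positive values of $\Delta$ therefore lie in $O(n^3\log n)$ intervals whose endpoints have ratio $2\kappa$. At most $1+\kappa n^3\log2\kappa$ small insertions start in each of them. $\square$

The bound survives a bounded number of affine dependencies.

**Corollary 4.4.** *Suppose there are $n=d+1+k$ inputs in $\mathbb R^d$, with $k\ge1$, and any $d+1$ of them are affinely independent. Then ConvexNN makes at most $2n^k$ insertions beyond those counted in Theorem 4.1.*

*Proof.* By Cover (1965), exactly $2\sum_{i\le d}\binom{n-1}{i}$ labelings are linearly separable. The others number $2\sum_{i<k}\binom{n-1}{i}\le2n^{k-1}$. If an inserted unit is not perfect, correcting one of its errors of non-zero weight increases $h\cdot r$, and so produces a non-separable labeling. At most $2n^k$ units are one flip away from such a labeling, and by (1) none is inserted twice. $\square$

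**Halving the Penalty**

The term in $R$ can be avoided by a familiar warm-start strategy. Let $J\ge0$ be the least integer with $2^J\ge R$. Run the algorithm to termination with penalties $2^J\lambda,\dots,2\lambda,\lambda$ in turn, keeping all units.

**Theorem 4.5.** *On affinely independent inputs, each stage makes $O(\kappa n^6\log n\log2\kappa)$ insertions. For the quadratic loss, all stages together make $O(n^8\log^2n)$ insertions, whatever $y$ and $\lambda$ are.*

*Proof.* The first stage is covered by Theorem 4.1 with $R\le1$. Consider a later stage, with penalty $\lambda'$. The previous one ended at a global optimum for $2\lambda'$. There $\|w\|_1=\|\hat y\|_\infty$, and $r$ is a subgradient of $2\lambda'\|\cdot\|_\infty$ at $\hat y$. Hence $-r/2$, which has norm at most $\lambda'$, is a subgradient of $f+\lambda'\|\cdot\|_\infty$ at $\hat y$.

The new stage thus starts with gap at most $\lambda'^2/(2\sigma)$. It makes at most $\kappa n^3/4$ large insertions, and the small ones are bounded as before.

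For the quadratic loss, take $U$ as in Lemma 2.2 at the end of the previous stage. View $w_U$ and $r_U$ as functions of the penalty $s$. The inequalities
$$w_U(s)\ge0,\qquad h\cdot r_U(s)\le s\quad\text{for all }h\in\{-1,1\}^n$$
hold at $s=2\lambda'$. If they also hold at $\lambda'$, the stage inserts nothing. Otherwise one of them, which is affine in $s$, becomes an equality at a single point of $(\lambda',2\lambda']$. That point is the value of a short linear form at $y$. By Lemma 4.3, only $O(n^2\log n)$ stages insert anything. $\square$

## 5 Conclusion

We have shown that the hardness of linear classification is not the only obstacle to running ConvexNN exactly. Even when each new unit classifies the residual perfectly, the algorithm can spend exponentially many insertions on the way to a network that needs at most $n$ units. For well-conditioned losses this requires a penalty that is tiny compared with the targets, and approaching that penalty by halvings prevents it. The same conclusions apply to the first algorithm proposed for the Lasso, whose trivial bound of $2^n$ iterations is tight within a factor of eight.

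Our lower bounds use examples of zero residual. They hold for every plain solver, but we have not proved them for a solver that labels such examples in some other way, for instance at random. We also leave open whether the exponent $\sqrt n$ for the unweighted quadratic loss can be raised to $\Omega(n)$.
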